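\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RSet}{\mathtt{R}}

\begin{document}

\title{\textbf{The Limits of Guidance in Constrained Submodular Maximization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several algorithms for maximizing a non-negative submodular function $f$ over a solvable down-closed polytope are steered by a \emph{guide}, which is a set $Z$ that they try to avoid. Buchbinder and Feldman (2016) introduced this idea and proved guarantees of the form $\alpha f(OPT)-\beta f(Z\cap OPT)-\gamma f(Z\cup OPT)$. We ask how strong such a guarantee can be in the value oracle model.

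For every $\alpha\in[0.601,1-1/e]$ we give an explicit triple $(\alpha,\beta,\gamma)$ that is achievable in polynomial time, and we prove that it is Pareto optimal even for a cardinality constraint. For $\alpha=1-1/e$ this is the triple of Buchbinder and Feldman. For smaller $\alpha$ it requires a new algorithm. We also determine, to within $0.003$, the best approximation ratio for a guide of given quality whenever this ratio exceeds $1/2$. We determine it exactly when $f(Z\cap OPT)$ is negligible and $f(Z\cup OPT)\le f(OPT)/2$, and when $f(Z\cup OPT)$ is negligible and $f(Z\cap OPT)\le 0.362 f(OPT)$.
\end{abstract}

\section{Introduction}

Cut functions, coverage functions and matroid rank functions are all submodular, so an algorithm for constrained submodular maximization applies to many problems at once. The most flexible algorithms of this kind first optimize the \emph{multilinear relaxation} of the problem and then round the result~\cite{CCPV11}. For matroid constraints the rounding loses nothing, and the whole difficulty lies in the first step.

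For monotone objectives the optimal ratio for this step is $1-1/e$~\cite{CCPV11,NW78}. Non-monotone objectives are harder because an element that looks attractive can destroy the value of the optimal solution. A natural remedy is to tell the algorithm which elements are dangerous. This paper measures how much such information is worth.

\subsection{Guided Maximization of the Multilinear Relaxation}

A function $f\colon 2^\cN\to\bR_{\ge0}$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\cN$. Its multilinear extension is $F(x)=\bE[f(\RSet(x))]$, where $\RSet(x)$ includes each $u\in\cN$ independently with probability $x_u$. We wish to maximize $F$ over a polytope $P\subseteq[0,1]^\cN$ that is down-closed ($0\le x\le y\in P$ implies $x\in P$) and solvable (linear functions can be optimized over it). The benchmark is a set $OPT$ maximizing $f$ among the \emph{feasible} sets, namely those whose characteristic vectors lie in $P$.

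Measured Continuous Greedy~\cite{FNS11} achieves the ratio $1/e$. This was raised to $0.372$~\cite{EN16}, $0.385$~\cite{BF16} and $0.401$~\cite{BF24}, and recently to $4/9$~\cite{AL26} and $2\sqrt3-3\approx0.464$~\cite{AD26}. The hardness bound of $0.478$~\cite{GV11,Qi22} was lowered to $8/17$~\cite{FK26} and to about $0.4704$~\cite{AL26}. Chen et al.~\cite{CGLSZ} characterized the optimal ratio as the infimum of a variational problem.

The main technical result behind the ratio $0.385$ concerns an algorithm that receives an additional set $Z\subseteq\cN$, which we call a guide. Say that a triple $(\alpha,\beta,\gamma)$ of non-negative numbers is \emph{achievable} if, for every constant $\eps>0$, some polynomial time algorithm given $f$, $P$ and $Z$ finds $x\in P$ with
\[
 \bE[F(x)]\ge(\alpha-\eps)\cdot f(OPT)-\beta\cdot f(Z\cap OPT)-\gamma\cdot f(Z\cup OPT)\enspace.
\]
Buchbinder and Feldman~\cite[Theorem~4.1]{BF16} proved that, for every $t\in[0,1]$, the triple
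\begin{equation}\label{eq:BF}
 e^{t-1}\cdot\bigl(2-t-e^{-t},\ 1-e^{-t},\ 2-t-2e^{-t}\bigr)
\end{equation}
is achievable. Guides have since been used in combinatorial algorithms~\cite{CNPK24,TMF24}, for regularized objectives~\cite{Qi22} and in bicriteria approximation~\cite{FK25}. The algorithm of~\cite{BF24} lowers the third coefficient in~\eqref{eq:BF} for $t<1$, using a procedure that may return a better guide instead of a good solution. We know of no earlier hardness result for the trade-off between the three coefficients. The results for the unguided problem do not determine it, since a good guide allows ratios as high as $1-1/e$.

\subsection{Our Contribution}

Throughout the paper, $c=1-1/e$ and $s^*=1/(2e-1)\approx0.2254$. For $s\in[0,s^*]$ define the positive numbers
\[
 \alpha_s=c(1-s^2)\enspace,\qquad \beta_s=\alpha_s-2s(1-s)\enspace,\qquad \gamma_s=\alpha_s-1/e\enspace.
\]
As $s$ grows, $\alpha_s$ decreases from $1-1/e$ to slightly above $0.6$. All our results are in the value oracle model.

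\begin{theorem}\label{thm:pareto}
For every $s\in[0,s^*]$ the triple $(\alpha_s,\beta_s,\gamma_s)$ is achievable. No other triple with $\alpha\ge\alpha_s$, $\beta\le\beta_s$ and $\gamma\le\gamma_s$ is achievable, even for a cardinality constraint.
\end{theorem}

The triple for $s=0$ is $(1-1/e,\,1-1/e,\,1-2/e)$, which is~\eqref{eq:BF} with $t=1$. Thus, at this endpoint, none of the constants of~\cite{BF16} can be improved without worsening another.

Our second theorem is about approximation ratios. Call $Z$ an \emph{$(a,b)$-guide} if $f(Z\cap OPT)\le a\cdot f(OPT)$ and $f(Z\cup OPT)\le b\cdot f(OPT)$; a similar notion appears in~\cite{CNPK24}. Let $\rho(a,b)$ be the supremum of the ratios that, for some $\eps>0$, can be guaranteed in polynomial time given an $(a+\eps,b+\eps)$-guide. Define
\[
 \ell_s(a,b)=\alpha_s-\beta_sa-\gamma_sb=c(1-s^2)(1-a-b)+2s(1-s)a+\frac be
 \qquad\text{and}\qquad L(a,b)=\max_{s\in[0,s^*]}\ell_s(a,b)\enspace.
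\]

\begin{theorem}\label{thm:ratio}
For all $a,b\ge0$,
\[
 L(a,b)\le\rho(a,b)\le\max\{L(a,b),1/2\}+0.003\enspace.
\]
Moreover, let $a_1=\frac{c}{2e-3+c}\approx0.2060$ and $a_2=\frac{3(e-1)}{2(e^2+e-3)}\approx0.3626$. Then $\rho=L$ in the following cases:
\begin{align*}
 \rho(0,b)&=1-1/e-(1-2/e)\,b &&\text{for }0\le b\le1/2\enspace,\\
 \rho(a,0)&=c(1-a)+\frac{a^2}{2a+c(1-a)} &&\text{for }0\le a\le a_1\enspace,\\
 \rho(a,0)&=\alpha_{s^*}-\beta_{s^*}a\approx0.600-0.251a &&\text{for }a_1\le a\le a_2\enspace.
\end{align*}
The upper bounds hold even for a cardinality constraint and a guide that is a feasible set.
\end{theorem}

For example, the best ratio that~\eqref{eq:BF} yields for a $(1/3,0)$-guide is about $0.471$, while the optimal ratio is about $0.516$. When $L(a,b)<1/2$ we do not determine $\rho(a,b)$ to this precision. There, our theorem and~\cite{AD26} place it between $0.464$ and $0.503$.

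Let us describe the ideas and their origins. The hard instances follow the symmetry gap method of Vondr\'ak~\cite{V13}, in the first-order form used by Chen et al.~\cite{CGLSZ}. Each is a weighted sum of five functions. Three of these are essentially the three terms of the instance of Feldman and Kuhnle~\cite{FK26}. The fourth is the classical hard function for the monotone case, multiplied by a factor that vanishes when all of $Z$ is picked. The fifth function is new. It matches the fourth in value when an $s^*$ fraction of $Z$ is picked, but it falls more steeply there. This is what makes the hardness exact between $a_1$ and $a_2$.

The matching algorithm uses the reduction to online linear optimization of~\cite{PA24,AL26,AD26}. It maintains a point $p\in P$ and turns it into a solution coordinate by coordinate. Aggarwal and Du~\cite{AD26} apply an exponential map to the small coordinates and a linear-fractional map to the large ones. We use the same two kinds of maps, but let the guide decide which applies. The new part of the analysis shows that whenever the elements picked outside $Z$ make $Z\cap OPT$ less useful, they gain enough value to pay for this. The payment suffices precisely when $s\le s^*$.

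\section{Preliminaries}

Let $n=|\cN|$. We write $\one_S$ for the characteristic vector of $S$, $x\vee y$ for the coordinate-wise maximum, $\partial_uF$ for a partial derivative, and $\|\cdot\|$ for the Euclidean norm. We use two known facts. The first is immediate from multilinearity and submodularity, and the second is from~\cite{FNS11}.

\begin{lemma}\label{lem:concave}
Let $F$ be the multilinear extension of a submodular function. Then $\partial_uF(x)$ does not depend on $x_u$ and is non-increasing in $x$. Hence, for $x\le y$,
\[
 \langle\nabla F(y),y-x\rangle\le F(y)-F(x)\le\langle\nabla F(x),y-x\rangle\enspace.
\]
\end{lemma}

\begin{lemma}\label{lem:damage}
If $F$ is the multilinear extension of a non-negative submodular function $f$, then $F(x)\ge(1-\max_ux_u)\cdot f(\varnothing)$.
\end{lemma}

Algorithms may be randomized and may use exact real arithmetic. They access $f$ only by querying its value on arbitrary sets. As in~\cite{BF16}, we assume throughout that all singletons are feasible. The number $M=\max\{f(S):|S|\le1\}$ then obeys $M\le f(OPT)$, and $f(S)\le nM$ for every $S$. We assume $M>0$, since otherwise $f\equiv0$.

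\section{Main Results}

In this section we derive Theorems~\ref{thm:pareto} and~\ref{thm:ratio} from two components. Both speak about all feasible sets, so it does not matter which optimal set is called $OPT$.

The first component is a family of hard instances, constructed in Section~\ref{sec:hard}. Let $a,b\ge0$ be such that $m=1-a-b\ge0$. For non-negative weights $\kappa_1,\kappa_2,\kappa_3$ with sum $m$, define
\[
 V(s,h)=2as(1-s)+b(1-h)+(\kappa_1h+c\kappa_2)(1-s^2)+\kappa_3j(s)\enspace,
 \qquad j(s)=\frac{(e-2)(1-s^2)+2(1-s)}{e+1}\enspace.
\]
Let $U(a,b)$ be the minimum, over all such weights, of $\max_{s,h\in[0,1]}V(s,h)$.

\begin{theorem}\label{thm:hard}
Let $a,b\ge0$, $a+b\le1$ and $\eps>0$. For infinitely many $n$ there is a distribution over instances with a cardinality constraint and a feasible guide $Z$, all having the same value $f(OPT)$, with the following properties. Every feasible set $S$ obeys $f(Z\cap S)\le(a+\eps)f(OPT)$ and $f(Z\cup S)\le(b+\eps)f(OPT)$. Every algorithm making $2^{o(\sqrt n)}$ queries has $\bE[F(x)]\le(U(a,b)+\eps)f(OPT)$ for large enough $n$.
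\end{theorem}

The second component is an algorithm, presented in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:alg}
Given $f$, $P$, $Z$, $s\in[0,s^*]$ and $\eps\in(0,1)$, one can find in time polynomial in $n$ and $1/\eps$ a vector $x\in P$ such that, for every feasible set $O$,
\[
 \bE[F(x)]\ge\alpha_sf(O)-\beta_sf(Z\cap O)-\gamma_sf(Z\cup O)-\eps f(OPT)\enspace.
\]
\end{theorem}

These theorems give $L\le\rho$ everywhere and $\rho\le U$ wherever $U$ is defined, so it remains to compare $U$ with $L$. For $m>0$, let
\[
 Y=2a+cm\qquad\text{and}\qquad\xi=a/Y\enspace.
\]
The expression defining $\ell_s(a,b)$ is a concave quadratic in $s$, maximized at $s=\xi$. Hence $L=\ell_{s^*}$ if $\xi\ge s^*$, while
\begin{equation}\label{eq:L}
 L(a,b)=\frac be+cm+\frac{a^2}{Y}=\frac be+(1-\xi)^2Y\qquad\text{if }\xi\le s^*\enspace.
\end{equation}
Note that $\xi$ depends only on $a/m$, and that for $b=0$ the condition $\xi\le s^*$ means $a\le a_1$.

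\begin{lemma}\label{lem:axes}
$U(0,b)\le L(0,b)$ for $b\le1/2$, and $U(a,0)\le L(a,0)$ for $a\le a_2$.
\end{lemma}
\begin{proof}
For $a=0$, take $(\kappa_1,\kappa_2,\kappa_3)=(b,1-2b,0)$. Then $V(s,h)\le b+c(1-2b)=L(0,b)$.

For $b=0$, take $\kappa_1=0$, so that $V$ is a concave quadratic in $s$ alone. If $a\le a_1$, then $\kappa_2=m$ gives $\max V=cm+a^2/Y=L(a,0)$. Suppose now that $a_1<a\le a_2$. Since $2/(1+s^*)=2-1/e$,
\[
 j(s^*)=(1-s^{*2})\cdot\frac{e-1/e}{e+1}=c(1-s^{*2})\enspace.
\]
Thus $V$ equals $L(a,0)$ at $s^*$, however $m$ is split between $\kappa_2$ and $\kappa_3$. The derivative of $V$ at $s^*$ is positive for $\kappa_3=0$. For $\kappa_3=m$ it is
\begin{equation}\label{eq:slope}
 \frac{2}{2e-1}\left[(2e-3)a-\frac{3(e-1)}{e+1}(1-a)\right]\enspace,
\end{equation}
which is non-positive because $a\le a_2$. Some split therefore makes $s^*$ the maximizer of $V$.
\end{proof}

\paragraph{Optimizing the weights.} Away from the axes, we choose the weights so that $h=0$ and $h=1$ are equally good.

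\begin{lemma}\label{lem:interior}
If $a,m>0$, $\xi\le s^*$ and $L(a,b)\ge1/2$, then $U(a,b)\le L(a,b)+\min\{0.003,b^2\}$.
\end{lemma}
\begin{proof}
We have $a=\xi Y$ and $cm=(1-2\xi)Y$. By~\eqref{eq:L}, the assumption $L\ge(a+b+m)/2$ can be written as
\[
 \Bigl(c-\frac12\Bigr)b\le Y(1-2\xi)\Bigl(1-\frac\xi2-\frac1{2c}\Bigr)=m\Bigl(c-\frac12-\frac{c\xi}2\Bigr)\enspace.
\]
Since $c/(2c-1)>7/3$, this implies
\begin{equation}\label{eq:b}
 b\le m(1-7\xi/3)\le m(1-2\xi)(1-\xi/3)\enspace.
\end{equation}

Take the weights $(\kappa,m-\kappa,0)$ for some $\kappa\in[0,m(1-2\xi)]$. Let $r=c\kappa/Y\le(1-2\xi)^2$, $Y_0=Y-c\kappa=Y(1-r)$ and $Y_1=Y+\kappa/e=Y(1+\frac r{e-1})$. As $V$ is linear in $h$, its maximum is the larger of
\[
 V_0=\max_sV(s,0)=b+cm-c\kappa+\frac{a^2}{Y_0}\qquad\text{and}\qquad V_1=\max_sV(s,1)=cm+\frac\kappa e+\frac{a^2}{Y_1}\enspace.
\]
From $1-r\ge4\xi(1-\xi)$ and $\xi<1/4$ we get $a^2/(Y_0Y_1)\le\xi^2/(1-r)\le\xi/3$. Hence,
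\[
 V_1-V_0=\kappa\Bigl(1-\frac{a^2}{Y_0Y_1}\Bigr)-b\ge\kappa(1-\xi/3)-b\enspace.
\]
The difference $V_1-V_0$ equals $-b$ for $\kappa=0$, and by~\eqref{eq:b} it is non-negative for $\kappa=m(1-2\xi)$. Fix $\kappa$ for which it vanishes. Then $b\ge\kappa(1-\xi/3)$, and
\begin{equation}\label{eq:gap}
 U-L\le\frac{V_0}e+cV_1-L=a^2\Bigl(\frac1{eY_0}+\frac c{Y_1}-\frac1Y\Bigr)=\frac{ca^2\kappa^2}{eYY_0Y_1}=\frac{c\kappa\xi^2r}{(1-r)(e-1+r)}\enspace.
\end{equation}

Adding the bounds $a\ge\kappa\xi/3$, $b\ge\kappa(1-\xi/3)$ and $m\ge\kappa/(1-2\xi)$ gives $\kappa\le\frac{1-2\xi}{2(1-\xi)}\le\frac{1-\xi}2$. The factor $r/((1-r)(e-1+r))$ increases with $r$, and $e-1+(1-2\xi)^2\ge2$ for $\xi\le s^*$. Thus~\eqref{eq:gap} is at most
\[
 c\cdot\frac{1-\xi}{2}\cdot\frac{\xi^2(1-2\xi)^2}{8\xi(1-\xi)}=\frac{c\,\xi(1-2\xi)^2}{16}\le\frac c{216}<0.003\enspace.
\]
Finally, \eqref{eq:gap} is also at most $c\kappa r\xi/3\le c^2\kappa^2/(12Y)$. This is at most $b^2$, because $\kappa\le12b/11$ and $Y\ge L-b/e>1/8$.
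\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The exact values follow from Lemma~\ref{lem:axes}. For the general upper bound, suppose first that $L(a,b)\ge1/2$. Then $m>0$, since $\ell_s$ decreases in both arguments and is below $1/2$ on the segment $a+b=1$. If $a=0$, then $b\le1/2$ and Lemma~\ref{lem:axes} applies. If $a>0$ and $\xi\le s^*$, then Lemma~\ref{lem:interior} applies.

The points with $\xi\ge s^*$ lie in the triangle with vertices $(a_1,0)$, $(1,0)$ and $(0,1)$. On this triangle $L=\ell_{s^*}$ is affine, and it exceeds $1/2$ only at the first vertex of the three. Hence the part where $L\ge1/2$ is a smaller triangle. Two of its vertices have $\xi=s^*$ and are covered by Lemma~\ref{lem:interior}. The third is $(a_3,0)$, where $a_3=(\alpha_{s^*}-1/2)/\beta_{s^*}\in(0.39,0.4)$. At this vertex take $\kappa_3=m$. The quadratic $V$ equals $L$ at $s^*$, its derivative~\eqref{eq:slope} there lies in $[0,0.07]$, and its leading coefficient is at most $-2a_3$. So $U-L\le0.07^2/(8a_3)<0.003$ at $(a_3,0)$.

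The function $U$ is convex, since it is obtained by minimizing a convex function of $(a,b,\kappa_1,\kappa_2,\kappa_3)$ over the weights subject to linear constraints. Therefore $U-L\le0.003$ on the whole smaller triangle.

Suppose now that $L(a,b)<1/2$. Scale $(a,b)$ down to a point $(a',b')$ with $L(a',b')=1/2$. Every $(a',b')$-guide is an $(a,b)$-guide, and so $\rho(a,b)\le\rho(a',b')\le0.503$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
Achievability follows from Theorem~\ref{thm:alg}. Let $(\alpha,\beta,\gamma)$ be achievable for cardinality constraints, with $\alpha\ge\alpha_s$, $\beta\le\beta_s$ and $\gamma\le\gamma_s$. Theorem~\ref{thm:hard} gives $\alpha-\beta a-\gamma b\le U(a,b)$, that is,
\[
 (\alpha-\alpha_s)+(\beta_s-\beta)a+(\gamma_s-\gamma)b\le U(a,b)-\ell_s(a,b)\enspace.
\]
All three terms on the left are non-negative.

If $s>0$, let $\bar a\in(0,a_1]$ be such that $\xi=s$ at $(\bar a,0)$. The right side vanishes at this point, so $\alpha=\alpha_s$ and $\beta=\beta_s$. At the point $((1-b)\bar a,b)$ we still have $\xi=s$, and $L>1/2$ for small $b$. By Lemma~\ref{lem:interior} the right side is then at most $b^2$, and letting $b\to0$ gives $\gamma=\gamma_s$.

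If $s=0$, the right side vanishes at $(0,1/2)$, so $\alpha=\alpha_0$ and $\gamma=\gamma_0$. At $(a,0)$ with $a\le a_1$ it equals $a^2/Y$, and letting $a\to0$ gives $\beta=\beta_0$.
\end{proof}

\section{The Hard Instances}\label{sec:hard}

In this section we prove Theorem~\ref{thm:hard}. The ground set consists of three blocks, each secretly divided into a planted part and a remainder. The value of a set depends only on how much of each of the six parts it contains.

Fix an integer $K\ge2$, and consider points $\omega=(u,v,w,t,h,d)$ of the box $\Omega=[0,1]^3\times[0,K]\times[0,1]^2$. The planted solution corresponds to $\omega^*=(1,0,1,0,1,0)$. Call a point \emph{uniform} if $u=v$, $t=Kw$ and $h=d$. Let $\Pi\omega$ be the uniform point that has the same values of $u+v$, $w+t$ and $Kh+d$ as $\omega$. Then $\Pi$ is a linear projection with non-negative entries that maps $\Omega$ into itself.

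A function is \emph{DR} if all its second partial derivatives, pure and mixed, are non-positive. A \emph{template} is a smooth non-negative DR function $\Gamma$ on $\Omega$ such that, at every uniform point,
\begin{equation}\label{eq:balance}
 \partial_u\Gamma=\partial_v\Gamma\enspace,\qquad\partial_w\Gamma=\partial_t\Gamma\enspace,\qquad\partial_h\Gamma=K\partial_d\Gamma\enspace.
\end{equation}
Non-negative combinations of templates are templates. The next lemma is a version of the smoothing step of~\cite{V13,CGLSZ}. We prove it in Appendix~\ref{app} for completeness.

\begin{lemma}\label{lem:mask}
For every template $\Gamma$ and $\eps>0$ there are $\delta>0$ and a smooth non-negative DR function $\hat\Gamma$ on $\Omega$ such that $|\hat\Gamma-\Gamma|\le\eps$, and $\hat\Gamma(\omega)=\hat\Gamma(\Pi\omega)$ whenever $\|\omega-\Pi\omega\|\le\delta$.
\end{lemma}

\begin{lemma}\label{lem:templates}
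For every $\eps>0$ and every large enough $K$, there are five templates obeying the following bounds up to an additive error of $\eps$.
\[
\begin{array}{c|c|c|c|c}
 &\omega=\omega^*&w=t=h=d=0&u=v=1,\ w+t\le1&\omega\text{ uniform},\ u=s,\ w+t\le1\\\hline
 \Gamma_a&\ge1&\le1&\le0&\le2s(1-s)\\
 \Gamma_b&\ge1&\le0&\le1&\le1-h\\
 \Gamma_1&\ge1&\le0&\le0&\le h(1-s^2)\\
 \Gamma_2&\ge1&\le0&\le0&\le c(1-s^2)\\
 \Gamma_3&\ge1&\le0&\le0&\le j(s)
\end{array}
\]
\end{lemma}
\begin{proof}
We use the following product rule, which is checked by differentiation. If two non-negative DR functions have disjoint variables, and one is non-increasing while the other is non-decreasing, then their product is DR. Define
\begin{align*}
 \Gamma_a&=u+v-2uv\enspace,&\Gamma_b&=w(1-d)+t(1-h)\enspace,\\
 \Gamma_1&=(1-uv)\cdot\frac{Kh+d}{K+1}\enspace,&\Gamma_2&=(1-uv)\cdot\bigl[1-(1-w)(1-t/K)^K\bigr]\enspace.
\end{align*}
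Here $\Gamma_a$ is the cut function of~\cite{FMV11}, and $\Gamma_b$ represents the disjoint arcs of~\cite{V13}. All four functions are non-negative and DR, and they obey~\eqref{eq:balance}. Their rows of the table follow by substitution. For $\Gamma_2$, note that at a uniform point with $w+t\le1$ the bracket is at most $1-(1-\frac1{K+1})^{K+1}$, which tends to $c$.

To construct $\Gamma_3$, define for $t\ge0$
\[
 \sigma(t)=\max\{1-t,0\}\enspace,\qquad
 A(t)=\begin{cases}e^{1-t}-2+t&t\le1\enspace,\\0&t>1\enspace,\end{cases}\qquad
 B(t)=\begin{cases}3-t&t\le1\enspace,\\2e^{(1-t)/2}&t>1\enspace.\end{cases}
\]
The functions $A$ and $B$ are non-negative, non-increasing and convex, and
\begin{equation}\label{eq:ode}
 -A'=A+\sigma\enspace,\qquad-2B'=B-\sigma\enspace.
\end{equation}
For a small $\eta>0$, let $\zeta(w)=\eta(1-e^{-w/\eta})$ and
\begin{align*}
 \Lambda(u,v,w,t)={}&(1-uv)\bigl[A(0)-(1-w)A(t)\bigr]+(1-v)\bigl[B(0)-(1-w)B(t)\bigr]\\
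 &+(1-u)\bigl[B(0)-B(t)\bigr]+\zeta(w)\sigma(t)(1-u)v\enspace.
\end{align*}
For $u,v,w\in[0,1]$, the first three terms are non-negative, and they are DR by the product rule (away from the breakpoint $t=1$). The last term lies in $[0,\eta]$. Its purpose is to correct $\partial_w\Lambda$ at $w=0$.

Using $(1-u)v=(1-uv)-(1-v)$ and~\eqref{eq:ode}, and writing $\zeta'=\zeta'(w)\in[0,1]$, we get
\[
 \partial_w\Lambda=(1-uv)\bigl[(1-\zeta')A-\zeta'A'\bigr]+(1-v)\bigl[(1-\zeta')B-2\zeta'B'\bigr]\enspace.
\]
Both brackets are non-negative and non-increasing in $t$. Also, $\partial_w^2\Lambda=\zeta''\sigma(1-u)v\le0$. This gives the first of the following three properties.
\begin{enumerate}
\item[(i)] The second derivatives of $\Lambda$ that involve $w$ are non-positive. In the other second derivatives, only the last term of $\Lambda$ can contribute a positive amount, and it carries the factor $\zeta(w)\le\eta$.
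\item[(ii)] At $(s,s,0,t)$ we have $\partial_w\Lambda=-(1-s^2)A'-2(1-s)B'=\partial_t\Lambda$, because $\zeta'(0)=1$. We also have $\partial_u\Lambda=\partial_v\Lambda$ there, because $\Lambda(u,v,0,t)$ is symmetric in $u$ and $v$.
\item[(iii)] $\Lambda(1,0,1,0)=A(0)+B(0)=e+1$ and $\Lambda(u,v,0,0)=\Lambda(1,1,w,t)=0$. For $t\le1$, we have $\Lambda(s,s,0,t)\le\Lambda(s,s,0,1)=(e+1)j(s)$.
\end{enumerate}

Now let $\Lambda_K(\omega)=\Lambda(u,v,w-t/K,t+t/K)$. A uniform point with $u=s$ is mapped to $(s,s,0,w+t)$, so (ii) and the chain rule show that $\Lambda_K$ obeys~\eqref{eq:balance}. Two small defects remain: $\Lambda$ is not smooth at $t=1$, and $\Lambda_K$ is only approximately non-negative and DR. Lemma~\ref{lem:repair} in Appendix~\ref{app} removes them. It gives a template within $\eps$ of both $\Lambda$ and $\Lambda_K$ on $\Omega$. Dividing this template by $e+1$ yields $\Gamma_3$, and (iii) gives the last row of the table.
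\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take weights attaining $U(a,b)$, and apply Lemma~\ref{lem:mask} to the template $\Gamma=a\Gamma_a+b\Gamma_b+\kappa_1\Gamma_1+\kappa_2\Gamma_2+\kappa_3\Gamma_3$. From now on $K$, $\delta$ and $\hat\Gamma$ are fixed, and an integer $\nu$ tends to infinity.

The ground set has blocks $Z$, $T$ and $H$ of sizes $2\nu$, $(K+1)\nu^2$ and $(K+1)\nu$, so $n=\Theta(\nu^2)$. The guide is $Z$. Choose, independently and uniformly at random, subsets $Z^*\subseteq Z$, $T^*\subseteq T$ and $H^*\subseteq H$ of sizes $\nu$, $\nu^2$ and $K\nu$. The constraint is $|S|\le k$, where $k=\nu^2+(K+1)\nu$. As in~\cite{Qi22,FK26}, the unequal block sizes make it act essentially on one block alone. Let $f(S)=\hat\Gamma(\omega(S))$, where
\[
 \omega(S)=\left(\frac{|S\cap Z^*|}{\nu},\frac{|S\cap Z\setminus Z^*|}{\nu},\frac{|S\cap T^*|}{\nu^2},\frac{|S\cap T\setminus T^*|}{\nu^2},\frac{|S\cap H^*|}{K\nu},\frac{|S\cap H\setminus H^*|}{\nu}\right)\enspace.
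\]
The function $f$ is non-negative, and it is submodular because $\hat\Gamma$ is DR. All the resulting instances are isomorphic.

The set $Z^*\cup T^*\cup H^*$ is feasible, so $f(OPT)\ge1-2\eps$. For every feasible set $S$, the point $\omega(Z\cup S)$ has $u=v=1$ and $w+t\le1+o(1)$. Hence the table and uniform continuity give $f(Z\cap S)\le a+2\eps$ and $f(Z\cup S)\le b+2\eps+o(1)$.

The point $\Pi\omega(S)$ does not depend on the random subsets, and it equals $\bE[\omega(S)]$. Thus $f_0(S)=\hat\Gamma(\Pi\omega(S))$ is a fixed function. By Hoeffding's inequality for sampling without replacement, each fixed set $S$ has $\|\omega(S)-\Pi\omega(S)\|\le\delta$, and so $f(S)=f_0(S)$, except with probability exponentially small in $\nu$.

Run the algorithm on $f_0$, let $x$ be its output, and draw $S\sim\RSet(x)$. The queries and $S$ are independent of the random subsets. By a union bound, with probability $1-o(1)$ the functions $f$ and $f_0$ agree on all of them. In this case the run on $f$ with the same random choices is identical. Since $\hat\Gamma$ is bounded, the expected value obtained on $f$ is at most $\bE[f_0(S)]+o(1)$.

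Given $x$, the variable $|S\cap T|/\nu^2$ has mean at most $k/\nu^2=1+o(1)$ and variance $o(1)$. So, with probability $1-o(1)$, the uniform point $\Pi\omega(S)$ has $w+t\le1+o(1)$. The last column of the table now gives $\bE[f_0(S)]\le U(a,b)+2\eps+o(1)$. The theorem follows by rescaling $\eps$.
\end{proof}

\section{A Matching Algorithm}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg}. We associate with every $p\in P$ a solution $x(p)\le p$ and a direction $g(p)$. We then show that either $x(p)$ is good or $g(p)$ points towards $\one_O$. Throughout, $\mu=2s(1-s)$.

For $t\in[0,1]$, let $y(t)$ be supported on $\cN\setminus Z$ and let $z$ be supported on $Z$, with
\[
 y_u(t)=1-e^{-tp_u}\quad(u\notin Z)\qquad\text{and}\qquad z_u=\frac{2sp_u}{1-s+2sp_u}\quad(u\in Z)\enspace.
\]
Write $y=y(1)$ and $x(p)=y+z$. Since $s\le1/3$, we have $x(p)\le p$, and thus $x(p)\in P$.

Name the elements of $Z$ as $1,\dots,k$ in non-decreasing order of $p_i(1-p_i)$. Let $z^i$ agree with $z$ on $\{1,\dots,i\}$ and vanish elsewhere, and let $\bar z^i=z^i+\one_{\{i+1,\dots,k\}}$. For $\theta$ uniform in $[0,1]$, let $W=\{i\in Z:4p_i(1-p_i)>\theta\}$, which is a random suffix of $Z$. Define $\phi(S)=\bE[f(S\cup\RSet(z)\cup W)]$ for $S\subseteq\cN\setminus Z$. This function is non-negative and submodular. Let $\Phi$ be its multilinear extension, and let $G=(1-s^2)F+s^2\Phi$ on vectors supported on $\cN\setminus Z$. The direction $g=g(p)$ is
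\begin{align*}
 g_i&=\mu\bigl[(1-z_i)\,\partial_iF(y+z^i)+z_i\,\partial_iF(y+\bar z^i)\bigr]&&\text{for }i\in Z\enspace,\\
 g_u&=\int_0^1e^{t-1}(1-y_u(t))\,\partial_uG(y(t))\,dt&&\text{for }u\notin Z\enspace.
\end{align*}

Fix a feasible set $O$, and let $o=\one_O$ and $O'=O\setminus Z$. The next lemma applies the chain comparison of~\cite{AL26,AD26} inside $Z$, and the argument of~\cite{FNS11} outside it.

\begin{lemma}\label{lem:chain}
\[
 F(x(p))+\langle g,o-p\rangle\ge\int_0^1e^{t-1}G(y(t)\vee\one_{O'})\,dt+\mu\bigl[F(y\vee\one_O)-F(y\vee\one_{O'})\bigr]\enspace.
\]
\end{lemma}
\begin{proof}
Let $A_i=\partial_iF(y+z^i)$, $C_i=\partial_iF(y+\bar z^i)$ and $q^i=z^i+\one_{O\cap\{i+1,\dots,k\}}$. Since $z^i\le q^i\le\bar z^i$, Lemma~\ref{lem:concave} gives
\begin{align*}
 \mu\bigl[F(y+q^{i-1})-F(y+q^i)\bigr]&=\mu(o_i-z_i)\,\partial_iF(y+q^i)\le\mu\bigl[o_i(1-z_i)A_i-(1-o_i)z_iC_i\bigr]\\
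 &=g_i(o_i-p_i)+\mu p_i(1-z_i)A_i-\mu(1-p_i)z_iC_i\\
 &=g_i(o_i-p_i)+(1-s)^2z_iA_i-s^2\Pr[i\in W](1-z_i)C_i\enspace.
\end{align*}
The last equality uses $(1-s)z_i=2sp_i(1-z_i)$.

We sum over $i\in Z$. The left side telescopes to $\mu[F(y+\one_{O\cap Z})-F(y+z)]$, and $\sum_iz_iA_i=F(y+z)-F(y)$. Also, $(1-z_i)C_i=F(y+\bar z^{i-1})-F(y+\bar z^i)$. As $W$ is a suffix, $\bE[\sum_{i\in W}(1-z_i)C_i]=\Phi(y)-F(y+z)$. Using $(1-s)^2+\mu+s^2=1$, we obtain
\begin{align*}
 F(x(p))+\sum_{i\in Z}g_i(o_i-p_i)&\ge G(y)+\mu\bigl[F(y+\one_{O\cap Z})-F(y)\bigr]\\
 &\ge G(y)+\mu\bigl[F(y\vee\one_O)-F(y\vee\one_{O'})\bigr]\enspace,
\end{align*}
where the second inequality holds by submodularity.

For $u\notin Z$ we have $y_u'(t)=p_u(1-y_u(t))$. Hence, by the chain rule and Lemma~\ref{lem:concave},
\[
 \frac{d}{dt}G(y(t))+\sum_{u\notin Z}(o_u-p_u)(1-y_u(t))\,\partial_uG(y(t))\ge G(y(t)\vee\one_{O'})-G(y(t))\enspace.
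\]
Multiplying by $e^{t-1}$, integrating and using $G(0)\ge0$ yields
\[
 G(y)+\sum_{u\notin Z}g_u(o_u-p_u)\ge\int_0^1e^{t-1}G(y(t)\vee\one_{O'})\,dt\enspace.
\]
The lemma follows by combining the two bounds.
\end{proof}

The bound of Lemma~\ref{lem:chain} suffers when $F(y\vee\one_{O'})$ is large. The next lemma provides the compensation. It shows that if Lemma~\ref{lem:damage} has slack at time $1$, then it has proportional slack at all earlier times.

\begin{lemma}\label{lem:slack}
Let $\Psi$ be the multilinear extension of a non-negative submodular function $\psi$ on $\cN\setminus Z$, and let $\Delta(t)=\Psi(y(t))-e^{-t}\psi(\varnothing)$. Then $\Delta(t)\ge t\Delta(1)\ge0$ for every $t\in[0,1]$.
\end{lemma}
\begin{proof}
The coordinates of $y(t)-ty'(t)$ are $1-(1+tp_u)e^{-tp_u}$, and they lie in $[0,1-(1+t)e^{-t}]$. By Lemmata~\ref{lem:concave} and~\ref{lem:damage},
\[
 t\cdot\frac d{dt}\Psi(y(t))\le\Psi(y(t))-\Psi(y(t)-ty'(t))\le\Psi(y(t))-(1+t)e^{-t}\psi(\varnothing)\enspace.
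\]
This says that $t\Delta'(t)\le\Delta(t)$, so $\Delta(t)/t$ is non-increasing on $(0,1]$. Finally, $\Delta(0)=0$, and $\Delta(1)\ge0$ by Lemma~\ref{lem:damage}.
\end{proof}

\begin{lemma}\label{lem:compare}
$F(x(p))+\langle g(p),o-p\rangle\ge\alpha_sf(O)-\beta_sf(Z\cap O)-\gamma_sf(Z\cup O)$.
\end{lemma}
\begin{proof}
Let $\bar D=f(Z\cup O)$ and $D=\min\{\bar D,\phi(O')\}$. For $S\subseteq\cN\setminus Z$, submodularity and non-negativity give
\begin{align*}
 f(O'\cup S)-f(O')&\ge f(O\cup S)-f(O)\ge f(Z\cup O\cup S)-f(Z\cup O)\ge-\bar D\enspace,\\
 f(O'\cup S)-f(O')&\ge\phi(O'\cup S)-\phi(O')\ge-\phi(O')\enspace.
\end{align*}
Thus $f(O'\cup S)-f(O')+D$, $f(O\cup S)-f(O)+\bar D$ and $\phi(O'\cup S)$ are non-negative submodular functions of $S$. Apply Lemma~\ref{lem:slack} to the first and Lemma~\ref{lem:damage} to the other two. We find that $\Delta=F(y\vee\one_{O'})-f(O')+cD$ is non-negative, and that
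\begin{gather*}
 F(y(t)\vee\one_{O'})\ge f(O')-(1-e^{-t})D+t\Delta\enspace,\\
 F(y\vee\one_O)\ge f(O)-c\bar D\enspace,\qquad\Phi(y(t)\vee\one_{O'})\ge e^{-t}D\enspace.
\end{gather*}
Since $\int_0^1e^{t-1}dt=c$ and $\int_0^1te^{t-1}dt=1/e$, the right side of Lemma~\ref{lem:chain} is at least
\begin{align*}
 &(1-s^2)\Bigl[cf(O')-\Bigl(c-\frac1e\Bigr)D+\frac\Delta e\Bigr]+\frac{s^2D}e+\mu\bigl[f(O)-f(O')-c(\bar D-D)-\Delta\bigr]\\
 &\qquad=\mu f(O)+\beta_sf(O')-\gamma_s\bar D+\Bigl[c(1-s)^2-\frac1e\Bigr](\bar D-D)+\frac{(1-s)(1-(2e-1)s)}e\,\Delta\enspace.
\end{align*}
The last two terms are non-negative, since $s\le s^*$ and $c(1-s^*)^2>0.37>1/e$. The lemma now follows from $f(O')\ge f(O)-f(Z\cap O)$ and $\mu+\beta_s=\alpha_s$.
\end{proof}

It remains to make the term $\langle g(p),o-p\rangle$ small on average. We do so by online gradient ascent~\cite{Z03} with approximate projections.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
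Each coordinate $g_u(p)$ is the expectation of a marginal value $f(S\cup\{u\})-f(S\setminus\{u\})$ multiplied by a factor in $[0,1]$, where the set $S$ and the factor are easy to sample. We can therefore sample a vector $\hat g$ with $\bE[\hat g]=g(p)$ and $\|\hat g\|\le n^{3/2}M$.

Let $\eta=\eps/(2n^{3/2})$, $I=\lceil n/\eta^2\rceil$ and $p^1=0$. For $i=1,\dots,I$ the algorithm does the following.
\begin{enumerate}
\item Sample an estimate $\hat g^i$ of $g(p^i)$. Set $q=p^i+\eta\hat g^i/(n^{3/2}M)$ and $r=p^i$.
\item While some $v\in P$ has $\langle q-r,v-r\rangle>\eta^2$, replace $r$ by $r+(\eta^2/n)(v-r)$.
\item Set $p^{i+1}=r$.
\end{enumerate}
It then returns $x(p^i)$ for a uniformly random $i\in\{1,\dots,I\}$.

Each test in Step~2 is a linear optimization over $P$. The value $\|q-r\|^2$ starts at no more than $\eta^2$ and drops by at least $\eta^4/n$ with each replacement. Hence the algorithm runs in polynomial time. All the points $p^i$ belong to $P$ by convexity.

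When Step~2 ends we have $\langle q-p^{i+1},o-p^{i+1}\rangle\le\eta^2$, and thus
\[
 \|p^{i+1}-o\|^2\le\|q-o\|^2+2\eta^2\le\|p^i-o\|^2-\frac{2\eta}{n^{3/2}M}\langle\hat g^i,o-p^i\rangle+3\eta^2\enspace.
\]
Summing over $i$ and taking expectations,
\[
 \frac1I\sum_{i=1}^I\bE\bigl[\langle g(p^i),o-p^i\rangle\bigr]\le\frac{n^{3/2}M}{2\eta}\Bigl(\frac nI+3\eta^2\Bigr)\le\eps M\le\eps f(OPT)\enspace.
\]
Averaging Lemma~\ref{lem:compare} over $p^1,\dots,p^I$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AD26} V.~Aggarwal and D.~Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
\bibitem{AL26} V.~Aggarwal and Y.~Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
\bibitem{BF16} N.~Buchbinder and M.~Feldman. Constrained submodular maximization via a non-symmetric technique. arXiv:1611.03253.
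\bibitem{BF24} N.~Buchbinder and M.~Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC, 2024.
\bibitem{CCPV11} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.
\bibitem{CGLSZ} S.~Chen, Y.~Gao, K.~Lin, X.~Sun and J.~Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
\bibitem{CNPK24} Y.~Chen, A.~Nath, C.~Peng and A.~Kuhnle. Discretely beyond $1/e$: Guided combinatorial algorithms for submodular maximization. arXiv:2405.05202.
\bibitem{EN16} A.~Ene and H.~L. Nguyen. Constrained submodular maximization: Beyond $1/e$. FOCS, 2016.
\bibitem{FMV11} U.~Feige, V.~Mirrokni and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.}, 2011.
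\bibitem{FK25} M.~Feldman and A.~Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248.
\bibitem{FK26} M.~Feldman and A.~Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.
\bibitem{FNS11} M.~Feldman, J.~Naor and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.
\bibitem{NW78} G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 1978.
\bibitem{GV11} S.~Oveis Gharan and J.~Vondr\'ak. Submodular maximization by simulated annealing. SODA, 2011.
\bibitem{PA24} M.~Pedramfar and V.~Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. NeurIPS, 2024.
\bibitem{Qi22} B.~Qi. On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874.
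\bibitem{TMF24} M.~Tukan, L.~Mualem and M.~Feldman. Practical $0.385$-approximation for submodular maximization subject to a cardinality constraint. arXiv:2405.13994.
\bibitem{V13} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.}, 2013.
\bibitem{Z03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix
\section{Formal Proofs of the Smoothing Steps}\label{app}

This appendix supplies the two analytic arguments deferred from Section~\ref{sec:hard}.

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
The hidden constants in this proof may depend on $\Gamma$ and $K$. Let $r=\|\omega-\Pi\omega\|$ and $E=\Gamma-\Gamma\circ\Pi$. Condition~\eqref{eq:balance} says that $\nabla\Gamma(\Pi\omega)$ is orthogonal to the kernel of $\Pi$. Hence $\nabla E(\omega)=\nabla\Gamma(\omega)-\nabla\Gamma(\Pi\omega)$, and Taylor's theorem gives $|E|=O(r^2)$ and $\|\nabla E\|=O(r)$.

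Fix a smooth function $\theta_0\colon\bR\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For a small $\tau>0$, let $\theta(\omega)=\theta_0(\tau\ln r)$, with $\theta=0$ where $r=0$. Then $\theta$ is smooth, vanishes for $r\le\delta:=e^{-2/\tau}$, and equals $1$ for $r\ge e^{-1/\tau}$. Its first derivatives are $O(\tau/r)$, and its second derivatives are $O(\tau/r^2)$.

The function $\tilde\Gamma=\Gamma\circ\Pi+\theta E=(1-\theta)(\Gamma\circ\Pi)+\theta\Gamma$ is non-negative, and $|\tilde\Gamma-\Gamma|=O(e^{-2/\tau})$. By the estimates above, its Hessian is
\[
 (1-\theta)\nabla^2(\Gamma\circ\Pi)+\theta\nabla^2\Gamma+O(\tau)\enspace.
\]
The first two terms have non-positive entries, because $\Gamma$ is DR and $\Pi$ has non-negative entries.

The function $Q=1-e^{-(u+v+w+t+Kh+d)}$ takes values in $[0,1]$ and obeys $Q\circ\Pi=Q$. All its second derivatives on $\Omega$ are below a negative constant. So, for a large enough constant $C$ independent of $\tau$, the function $\hat\Gamma=\tilde\Gamma+C\tau Q$ is DR. It has all the required properties once $\tau$ is small enough.
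\end{proof}

\begin{lemma}\label{lem:repair}
Let $\Lambda$ and $\Lambda_K$ be as in the proof of Lemma~\ref{lem:templates}. For every $\eps>0$ there is $\eta>0$ such that, for every large enough $K$, some template is within $\eps$ of both $\Lambda$ and $\Lambda_K$ on $\Omega$.
\end{lemma}
\begin{proof}
We first make the functions smooth. Fix a smooth probability density $\pi$ with compact support in $(0,\eps)$, and replace each $X\in\{A,B,\sigma\}$ by $t\mapsto\int X(t+\tau)\pi(\tau)\,d\tau$. This preserves~\eqref{eq:ode}, non-negativity, monotonicity and convexity. Let $\Lambda^\circ$ and $\Lambda^\circ_K$ be built from the new functions. Then $\Lambda^\circ$ is smooth, is non-negative on $\Omega$, and has properties (i) and (ii). Since $A$, $B$ and $\sigma$ are Lipschitz, $|\Lambda^\circ-\Lambda|=O(\eps)$ on $\Omega$ for $\eta\le1$.

For $t\ge1$ the new $A$ and $\sigma$ vanish, and the new $B$ is a multiple of $e^{-t/2}$. This has two consequences. First, by (i), all second derivatives of $\Lambda^\circ$ on $\Omega$ are at most $C_1\eta e^{-t/2}$, where $C_1$ depends only on $\pi$. Second, consider any derivative of $\Lambda^\circ$ of order at most three that involves $w$ or $t$. For $u,v\in[0,1]$, $w\in[-1,1]$ and $t\ge0$, its absolute value is at most $C_2e^{-t/2}$, where $C_2$ depends only on $\pi$ and $\eta$.

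The substitution defining $\Lambda_K^\circ$ moves $w$ and $t$ by $t/K$, and its Jacobian differs from the identity by $O(1/K)$. Therefore, on $\Omega$, the values and the second derivatives of $\Lambda^\circ_K$ differ from those of $\Lambda^\circ$ by $O(C_2(1+t)e^{-t/2}/K)$. This is at most $\eta e^{-t/4}$ for large $K$. The same argument, using first derivatives only, gives $|\Lambda_K-\Lambda|\le\eta$ for large $K$.

Now consider
\[
 \Lambda^\circ_K+\eta+16e(C_1+1)\eta\cdot\bigl(1-e^{-(u+v+w+t)/4}\bigr)\enspace.
\]
This function is smooth and non-negative on $\Omega$. Each of its terms obeys~\eqref{eq:balance}, the first by (ii). The second derivatives of the first term are at most $(C_1+1)\eta e^{-t/4}$, and those of the last term in the variables $u,v,w,t$ are at most $-(C_1+1)\eta e^{-t/4}$. No term depends on $h$ or $d$. Hence the function is a template. If $\eta\le\min\{1,\eps/(C_1+1)\}$, it is within $O(\eps)$ of both $\Lambda$ and $\Lambda_K$, and the lemma follows by rescaling $\eps$.
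\end{proof}

\end{document}
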